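# Placing Norm-induced Cuts: Optimal Competitive Exponents for Polyhedral and Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuous objective over a compact convex domain in $\mathbb R^n$ subject to a black-box constraint with a known Lipschitz constant. Each evaluation of the constraint yields a norm-induced cut, which removes a ball. The method of Göß, Martin, Pokutta, and Sharma centers these balls at the solutions of the relaxed problems. We ask how close any method can come to the number of cuts needed with the best possible centers, measured with a margin of half the accuracy $\varepsilon$. Cutting at the relaxed solutions can lose a factor of order $\varepsilon^{-(n-1)}$ in every norm. We introduce a method with auxiliary cuts whose loss is polylogarithmic for every polyhedral norm. For the Euclidean norm, its loss is $\varepsilon^{-\gamma_n+o(1)}$ with $\gamma_n=\lfloor (n-1)^2/4\rfloor/(n-1)$. This exponent is optimal: for every $p$-norm with $1<p<\infty$, every method, randomized or not, loses a factor of order at least $\varepsilon^{-\gamma_n}$.

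**Keywords.** Global optimization, Lipschitz optimization, outer approximation, competitive analysis.

**MSC 2010.** 90C26, 90C56, 90C60.

## 1. Introduction

We study problems of the form

$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\le 0,\quad x\in\Omega. \tag{P}$$

Here, $n\ge2$, the space $\mathbb R^n$ carries a norm $\|\cdot\|$, and $\Omega\subset\mathbb R^n$ is non-empty, compact, and convex. After scaling, its diameter is at most $1$. The objective $f$ is continuous and known. The function $r:\Omega\to\mathbb R^m$ is accessible only through evaluations, and it has a known Lipschitz constant $L$ with respect to a monotone norm on $\mathbb R^m$. The optimal value is $f^*$, with $f^*=\infty$ if (P) is infeasible.

The function $\rho(y):=\|r(y)_+\|/L$ is $1$-Lipschitz and vanishes exactly at the feasible points. Hence, every feasible $x$ satisfies the *norm-induced cut*

$$\|x-y\|\ge\rho(y) \tag{NC}$$

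for every $y\in\Omega$. The Norm-induced Cutting Method (NIC) of [8] minimizes $f$ subject to the cuts found so far, adds the cut centered at the minimizer, and repeats.

A cut is valid wherever it is centered, and the current minimizer may be a poor center. It tends to be almost feasible, so its ball is small. A point deep inside the infeasible region may cut off the same minimizer together with many later ones, but such a point has to be found first. This leads to our question: *how many evaluations does a method need, compared with the number of cuts needed by someone who knows the best centers?*

Fix $\varepsilon\in(0,1/2]$. An *$\varepsilon$-solution* is a point $x\in\Omega$ with $\rho(x)\le\varepsilon$ and $f(x)\le f^*$. A method has to return an $\varepsilon$-solution or state correctly that (P) is infeasible. A minimizer of a relaxation is an $\varepsilon$-solution unless it belongs to

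$$S_\varepsilon:=\{x\in\Omega\mid f(x)\le f^*,\ \rho(x)>\varepsilon\}.$$

Our benchmark $N^*$ is the smallest size of a non-empty set $Y^*\subseteq\Omega$ such that

$$\text{every }x\in S_\varepsilon\text{ satisfies }\|x-y\|\le\rho(y)-\varepsilon/2\text{ for some }y\in Y^*. \tag{1}$$

Thus, $N^*$ is the least number of cuts that remove $S_\varepsilon$ with a margin of half the accuracy. It is finite since $\Omega$ is bounded. The *competitive ratio* of a method is the supremum, over all instances, of its (expected) number of evaluations of $r$ divided by $N^*$. Throughout, implied constants depend only on $n$, the norm, and, where it appears, a parameter $\eta$.

### 1.1. Contribution

The answer depends on the norm. Let

$$\gamma_n:=\max_{k\in\{0,\dots,n-1\}}\frac{k(n-1-k)}{n-1}=\frac{\lfloor (n-1)^2/4\rfloor}{n-1}.$$

For $n=2,3,4,5,6$, this equals $0,\frac12,\frac23,1,\frac65$.

(i) We extend NIC by auxiliary cuts in Section 2. In Section 3, we show that the new method solves only $O(N^*\log(1/\varepsilon))$ subproblems in any norm, and we bound its evaluations in terms of a geometric quantity of the norm. (ii) We estimate this quantity for polyhedral norms and for the Euclidean norm, and we prove a lower bound for all methods, see Section 4. (iii) In Section 5, we determine the competitive ratio of NIC itself and show that the Euclidean bound needs the margin in (1). Table 1 collects the results.

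**Table 1.** Competitive ratios in fixed dimension $n\ge2$.

| norm | NIC | best possible method |
|---|---|---|
| polyhedral, e.g., $p\in\{1,\infty\}$ | $\Theta(\varepsilon^{-(n-1)})$ | $O(\log^{n+5}(1/\varepsilon))$, Theorem 4.1 |
| $p=2$ | $\Theta(\varepsilon^{-(n-1)})$ | $\varepsilon^{-\gamma_n+o(1)}$, Theorems 4.4 and 4.6 |
| $1<p<\infty$ | $\Theta(\varepsilon^{-(n-1)})$ | at least $c\,\varepsilon^{-\gamma_n}$, Theorem 4.6 |

In particular, for $n\ge3$, a $p$-norm admits a polylogarithmic competitive ratio if and only if $p\in\{1,\infty\}$.

### 1.2. Related Work

#### 1.2.1. Lipschitz Optimization

Cuts of the form (NC) appear in [14] for the maximum norm and in [8] for general norms. Both articles give worst-case iteration bounds, in which the exponent of $1/\varepsilon$ does not depend on the norm. The comparison of $p$-norms in [8] concerns the type of the subproblems.

Comparisons with the best evaluation points are known for black-box objectives. Certifying a lower bound on such an objective amounts to proving an instance of (P) infeasible. In one variable, Piyavskii's algorithm is within a constant factor of the best cover [9]. For nearest points on Lipschitz curves, Baran and Demaine [5] obtain a tight logarithmic factor.

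The closest results in several variables are those of Bachoc, Cesari, and Gerchinovitz [4] and of Zhao [16]. If the true Lipschitz constant is $\lambda L$ with $\lambda<1$, a tree search is optimal on every instance up to a factor $O((1-\lambda)^{-n}\log(1/\varepsilon))$ [4]. For the maximum norm on the cube, [16] improves this to $O((1-\lambda)^{-(n-1)})$ and also treats a slope margin that holds only near the optimizers.

These factors are unbounded as $\lambda\to1$, and [4] observes that certificates can collapse to constant size at $\lambda=1$. This case includes the strongest possible cuts, for which $\rho$ is the distance to the feasible set. Covers by balls obtained from distance functions are also used in motion planning [10]. Our results need no slope margin. To the best of our knowledge, neither a polylogarithmic ratio nor a polynomial lower bound for all methods was known in this setting.

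#### 1.2.2. Online Covering and Convex Geometry

Our method borrows weight doubling from Winnow [11] and from online set cover [3], and it borrows dyadic blocks from [6]. In online set cover, the available sets are known. In covert set cover [15], one may ask which sets contain a given element. Neither kind of information is available here.

The polyhedral estimate is in the spirit of coverings by Macbeath regions, see, e.g., [1]. The Euclidean estimate adapts three classical ideas. The first is the lifting of spheres to hyperplanes [7]. The second is that a set which is nearly flat at all scales has small dimension [12]. The third is that the points at which a convex function has a $k$-dimensional subdifferential lie on Lipschitz surfaces of codimension $k$ [2, 13].

## 2. Norm-induced Cuts with Auxiliary Centers

We first fix the language for comparing balls.

**Definition 2.1.** A *ball* is a pair $b=(y,s)$ with center $y\in\Omega$ and radius $s\ge0$. The *depth* of $x$ in $b$ is $\sigma(x,b):=s-\|x-y\|$, and $b$ *contains* $x$ if $\sigma(x,b)\ge0$. A ball $c=(z,t)$ *lies in* $b$, written $c\preceq b$, if $\|z-y\|+t\le s$.

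Our method keeps weights on balls that might be removable by a single cut. It evaluates $r$ at the center of a ball $c$ that contains many points of interest and lies in many of these candidates. If the cut covers $c$, many points are removed. If it does not, many candidates are refuted. The following quantity measures how well both aims can be served at once.

**Definition 2.2.** Let $\delta\in(0,1/2]$. Consider a convex set $\Omega$ of diameter at most $1$ and finitely supported probability measures $\mu$ on $\Omega$ and $w$ on the balls of radius at most $2$. Their *density* is
$$\theta:=(\mu\times w)\{(x,b)\mid\sigma(x,b)\ge\delta\}.$$
The *score* of a ball $c$ is
$$\min\big(\mu\{x\mid c\text{ contains }x\},\ w\{b\mid c\preceq b\}\big).$$
The *interpolation number* $T(\delta)$ of the norm is the smallest $T\ge1$ such that, whenever $\theta\ge\delta^{4n}$, some ball has score at least $\theta/T$.

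**Remark 2.3.** The interpolation number is finite. Indeed, the points $x$ with $w\{b\mid\sigma(x,b)\ge\delta\}\ge\theta/2$ have $\mu$-mass at least $\theta/2$. Partitioning $\Omega$ into $O(\delta^{-n})$ sets of diameter at most $\delta$ shows that $(x,\delta)$ has score at least $\theta/O(\delta^{-n})$ for one of these points.

For the method, set $\delta:=\varepsilon/14$ and let $G$ be a maximal $\delta$-separated subset of $\Omega$, so that $|G|\le(3/\delta)^n$. The *candidates* are the balls in $\mathcal B:=G\times(\delta\mathbb Z\cap[0,2])$. We write
$$\mathcal B(g):=\{b\in\mathcal B\mid\sigma(g,b)\ge\delta\}\quad(g\in G),\qquad h:=\frac1{1+\log_2|G|}.$$

**Definition 2.4.** A ball $(y,s)$ is *valid* if $s+2\delta\le\rho(y)$. A point $g\in G$ is *cleared* once $r$ has been evaluated at some $z$ with $\|g-z\|+2\delta\le\rho(z)$.

Three facts follow directly. A ball that lies in a valid ball is valid, since $\rho$ is $1$-Lipschitz. Evaluating $r$ at the center of a valid ball clears all points of $G$ that it contains. Lastly, no point within distance $\delta$ of a cleared point satisfies all cuts.

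The method maintains measures $w,u_1,u_2,\dots$ on $\mathcal B$. To *discard* a candidate means to set its mass to zero in all of them.

> **Norm-induced Cutting Method with Auxiliary Cuts (NICA)**
>
> Set $w(b):=1/|\mathcal B|$ for all $b\in\mathcal B$. For $k=1,2,\dots$:
>
> 1. Minimize $f$ over $\Omega$ subject to (NC) for all points $y$ evaluated so far. If this subproblem is infeasible, return "(P) is infeasible". Otherwise, let $x^k$ be a minimizer.
> 2. Evaluate $r(x^k)$. If $\rho(x^k)\le\varepsilon$, return $x^k$.
> 3. Choose $g^k\in G$ with $\|g^k-x^k\|\le\delta$. Let $u_k$ be the restriction of $w$ to $\mathcal B(g^k)$, and set $w\leftarrow w+u_k$.
> 4. Let $\ell_k$ be the largest power of $2$ dividing $k$, and let $v_k$ stand for the current value of $u_{k-\ell_k+1}+\dots+u_k$. While
> $$U:=\{g\in G\mid g\text{ is not cleared and }v_k(\mathcal B(g))\ge h\}$$
> is non-empty:
>     - a) Choose a ball $c$ of maximal score for the uniform distribution on $U$ and the measure $v_k/v_k(\mathcal B)$.
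>     - b) Evaluate $r$ at the center of $c$.
>     - c) If $c$ is not valid, discard all candidates $b$ with $c\preceq b$.

Steps 1 and 2 alone form NIC. As in [8], we assume an oracle for step 1. We count its calls and the evaluations of $r$, but not the bookkeeping, which does not involve $r$.

## 3. Correctness and Termination

We begin with two lemmata. The first one rounds the benchmark to candidates, and the second one bounds the weights.

**Lemma 3.1.** *There is a set $\mathcal B^*$ of at most $N^*$ valid candidates that meets $\mathcal B(g)$ for every $g\in G$ within distance $\delta$ of a point of $S_\varepsilon$.*

*Proof.* Let $y\in Y^*$ satisfy the inequality in (1) for some $x$, so that $\rho(y)\ge7\delta$. Choose $y'\in G$ with $\|y-y'\|\le\delta$, and let $s'$ be the largest multiple of $\delta$ not exceeding $\min(\rho(y)-3\delta,2)$. Then $(y',s')$ is a valid candidate. If $\|x-y\|\le\rho(y)-7\delta$ and $\|g-x\|\le\delta$, then
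$$\|g-y'\|\le\min(\rho(y)-5\delta,1)\le s'-\delta.\qquad\square$$

**Lemma 3.2.** *If iteration $k$ reaches step 3, then $k\le|G|$ and $u_k(\mathcal B)\le2$.*

*Proof.* For $i<i'\le k$, we have $\|x^{i'}-x^i\|\ge\rho(x^i)>2\delta$. Hence, $g^1,\dots,g^k$ are distinct and $k\le|G|$.

At the start of iteration $k$, the point $g^k$ is not cleared, because $x^k$ satisfies all cuts. By the binary expansion of $k-1$, the sum $u_1+\dots+u_{k-1}$ is a sum of at most $1/h$ of the measures $v_i$ with $i<k$. Each of them satisfied $v_i(\mathcal B(g^k))<h$ at the end of iteration $i$ and has not increased since. The initial weights contribute at most $1$. Thus, $w(\mathcal B(g^k))\le2$ before the update in step 3. $\square$

**Theorem 3.3.** *For every norm, NICA terminates with a correct answer. It solves $O(N^*\log(1/\varepsilon))$ subproblems and evaluates $r$ at $O\big(N^*\,T(\varepsilon/14)\log^4(1/\varepsilon)\big)$ points.*

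*Proof.* Every subproblem is a relaxation of (P). Hence, both possible answers are correct, and $x^k\in S_\varepsilon$ whenever step 3 is reached.

Only invalid candidates are discarded. By Lemma 3.1, each execution of step 3 doubles the weight of some member of $\mathcal B^*$. This weight starts at $1/|\mathcal B|$, and by Lemma 3.2 it is at most $2$ before each doubling. So the number $\bar k$ of executions satisfies
$$\bar k\le N^*(2+\log_2|\mathcal B|).$$

Now consider step 4 in iteration $k$, and write $T=T(\delta)$. The current mass $W:=v_k(\mathcal B)$ is at most $2\ell_k$. The density in a) is at least
$$h/W\ge 1/(2|G|^2)\ge\delta^{4n},$$
so $c$ has score at least $h/(WT)$. If $c$ is not valid, $W$ drops by at least $h/T$. This happens at most $2\ell_kT/h$ times. If $c$ is valid, a fraction of at least $h/(2\ell_kT)$ of $U$ is cleared. Since $U$ never grows during the loop, this happens at most $1+(2\ell_kT/h)\ln|G|$ times.

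The claim follows from $\sum_{k\le\bar k}\ell_k\le\bar k(1+\log_2|G|)$. $\square$

**Remark 3.4.** Further explicit closed constraints, such as integrality, can be added to (P) and to step 1 without changing the proof. It is only required that $r$ can be evaluated, and is $L$-Lipschitz, on the convex set $\Omega$.

## 4. Problem Complexity

We now estimate the interpolation number and then turn to lower bounds. We abbreviate $d:=n-1$ and $\gamma:=\gamma_n$.

### 4.1. Polyhedral Norms

**Theorem 4.1.** *For a polyhedral norm, $T(\delta)=O(\log^{n+1}(1/\delta))$. Hence, NICA needs $O(N^*\log^{n+5}(1/\varepsilon))$ evaluations.*

*Proof.* Write $\|v\|=\max_i\langle a_i,v\rangle$ with a finite symmetric family $(a_i)$. We regard balls as vectors in $\mathbb R^{n+1}$ and points as balls of radius $0$. The functionals $\phi_i(y,s):=\langle a_i,y\rangle+s$ span the dual space, and $c\preceq b$ holds if and only if $\phi_i(c)\le\phi_i(b)$ for all $i$.

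Let $\sigma(x,b)\ge\delta$. Then all numbers $\tau_i:=\phi_i(b-x)$ lie in $[\delta,3]$. Choose a set $I$ of $n+1$ indices that maximizes $|\det(\phi_i/\tau_i)_{i\in I}|$. By Cramer's rule, every $\phi_j/\tau_j$ is a linear combination of the chosen functionals with coefficients in $[-1,1]$. For $i\in I$, let $t_i$ be the power of $2$ with $t_i\le\tau_i<2t_i$. We call $(I,(t_i)_{i\in I})$ the *type* of $(x,b)$. There are $O(\log^{n+1}(1/\delta))$ types.

For each type, partition $\mathbb R^{n+1}$ into a grid of boxes with side lengths $t_i/(2n+2)$ in the coordinates $\phi_i$, $i\in I$. Call boxes $A,A'$ of this grid *linked* if $x\in A$ and $b\in A'$ for some pair $(x,b)$ of this type. Each box is linked to $O(1)$ others.

Take linked boxes and such a pair, and put $c:=(x+b)/2$. Its center lies in $\Omega$ by convexity. If $v$ is the difference of two vectors in one box, then $|\phi_j(v)|\le\tau_j/2$ for all $j$, by the choice of $I$. Therefore, $c$ contains all points in $A$ and lies in all balls in $A'$.

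Let $\psi$ be the maximal score. We have shown $\min(\mu(A),w(A'))\le\psi$ for linked boxes. Summing over all types and linked boxes gives
$$\theta\le\sum\mu(A)\,w(A')\le\psi\sum\big(\mu(A)+w(A')\big)=\psi\cdot O(\log^{n+1}(1/\delta)).\qquad\square$$

### 4.2. The Euclidean Norm

In this subsection, $|\cdot|$ denotes the Euclidean norm. For a point $x$ and a ball $b=(y,s)$, we write $y-x=D(x,b)\,\nu(x,b)$ with $D(x,b)\ge0$ and a unit vector $\nu(x,b)$, the *direction* of $b$ at $x$.

The first lemma shows that one ball can serve points spread over a distance $\alpha$ and directions spread over an angle $\Delta/\alpha$, where $\Delta$ is the depth.

**Lemma 4.2.** *Let $x\in\Omega$, let $b$ be a ball, and let $\alpha,\Delta>0$. There is a ball $c$ that*

- *a) contains every $x'$ with $|x'-x|\le\alpha$ and $D(x',b)\le D(x,b)$, and*
- *b) lies in every $b'$ with $\sigma(x,b')\ge\Delta$, $D(x,b')\ge D(x,b)$, and $|\nu(x,b')-\nu(x,b)|\le\Delta/\alpha$.*

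*Proof.* Write $b=(y,s)$ and $D=D(x,b)$. Let $t:=\alpha^2/(\alpha^2+D\Delta)$, so that $(1-t)\alpha^2=tD\Delta$. We take the center $z:=x+t(y-x)\in\Omega$ and the radius $tD+\Delta/2$. For a),
$$|x'-z|^2=(1-t)|x'-x|^2+t|x'-y|^2-t(1-t)D^2\le tD\Delta+t^2D^2\le(tD+\Delta/2)^2.$$
For b), write $b'=(y',s')$ and $D'=D(x,b')$. Since $0\le(1-t)D'\le D'-tD$,
$$\begin{aligned}|y'-z|^2&=(D'-tD)^2+tDD'\,|\nu(x,b')-\nu(x,b)|^2\\&\le(D'-tD)^2+(1-t)D'\Delta\le(D'-tD+\Delta/2)^2.\end{aligned}$$
Thus, $|y'-z|+tD+\Delta/2\le D'+\Delta\le s'$. $\square$

Informally, the exponent arises as follows. If the points near the boundary of a typical ball form a $k$-dimensional set, then the directions at a typical point form a set of dimension at most $d-k$. Lemma 4.2 then yields the fractions $\alpha^k$ and $(\Delta/\alpha)^{d-k}$, which balance at $\Delta^{k(d-k)/d}$. The difficulty is that general measures may look different at every scale. The next lemma detects dimension at a single scale. We write $\hat\xi:=(\xi,|\xi|^2)\in\mathbb R^{n+1}$ for $\xi\in\mathbb R^n$, and $P_V$ for the orthogonal projection onto a subspace $V$.

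**Lemma 4.3.** *There is $A=A(n)\ge1$, and for every integer $M\ge2$ there is $\kappa=\kappa(n,M)\in(0,1]$, with the following property. Divide $[0,1]^n$ into $M^n$ equal closed cubes. Let $1\le k\le n$ and $x\in[0,1]^n$, and select one point from each of more than $AM^{k-1}$ of these cubes. Then there are selected points $x+\xi_0,\dots,x+\xi_k$ such that $V:=\operatorname{span}(\hat\xi_0,\dots,\hat\xi_k)$ has dimension $k+1$ and*
$$\max_l|\langle u,\hat\xi_l\rangle|\ge\kappa\,|P_Vu|\qquad\text{for all }u\in\mathbb R^{n+1}.$$

*Proof.* Let $W\subset\mathbb R^{n+1}$ be a subspace of dimension $k$. If $W$ contains the last unit vector, then $\{\xi\mid\hat\xi\in W\}$ is a subspace of dimension $k-1$. Otherwise, it is a sphere of dimension $k-1$ or a point. Such a set is a union of $O(1)$ graphs of $1$-Lipschitz maps defined on subsets of $(k-1)$-dimensional subspaces. Hence, each of its translates meets at most $AM^{k-1}$ of the cubes, for a suitable $A(n)$.

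Consequently, $k+1$ of the lifted vectors are linearly independent. Consider the smallest singular value of the matrix formed by $k+1$ lifted vectors, maximized over all choices of these vectors. This is a positive continuous function of $x$ and the selected points, which range over finitely many compact sets. So it has a positive lower bound, and the claim follows. $\square$

**Theorem 4.4.** *For the Euclidean norm and every $\eta>0$, we have $T(\delta)=O(\delta^{-\gamma-\eta})$. Hence, NICA needs $O(N^*\varepsilon^{-\gamma-\eta})$ evaluations.*

*Proof.* Let $\eta\in(0,1)$ and $\Lambda:=2+\log_2(1/\delta)$. As $\eta$ is arbitrary, it suffices to show $T(\delta)=O(\Lambda^4\delta^{-\gamma-2\eta})$. We fix the following constants in this order:

- an integer $M$ with $M^\eta\ge4A$, and $\kappa$ from Lemma 4.3;
- $\zeta\in(0,\kappa/(12n)]$ such that $1/\zeta$ is an integer multiple of $M$, and $q:=M^{-2n}\zeta^n$;
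- $K\ge2$ with $K^{-\eta}\le q/16$, and $C_1:=128K/\kappa$.

Let $\mu$, $w$, and $\theta\ge\delta^{4n}$ be as in Definition 2.2. We only consider points and balls in the supports. The *mass* of a set of pairs is its $(\mu\times w)$-measure.

**Step 1: Fixing radius and depth.** Restrict $w$, without normalizing, to radii in a dyadic range $(R/2,R]$, $R\le2$, that retains mass at least $\theta/\Lambda$ of the pairs with depth at least $\delta$. Let $e(\Delta)$ be the mass of $\{\sigma\ge\Delta\}$. Choose $\Delta\in\{\delta,K\delta,K^2\delta,\dots\}$ maximizing $\Delta^\eta e(\Delta)$. Then $\Delta\le R$ and $e(K\Delta)\le(q/16)\,e(\Delta)$.

We call $(x,b)$ an *edge* if $\Delta\le\sigma(x,b)<K\Delta$, and *deep* if $\sigma(x,b)\ge K\Delta$. The mass $e$ of the edges satisfies
$$e\ge e(\Delta)/2\ge(\delta/2)^\eta\,\theta/(2\Lambda), \tag{2}$$
and the deep pairs have mass at most $qe/8$.

We rescale all lengths by $1/R$. Now, the radii lie in $(1/2,1]$ and $\delta/2\le\Delta\le1$. Let $J$ be the largest non-negative integer with $C_1\Delta M^J\le1$, and $J:=0$ if there is none. In both cases,
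$$1/(C_1M)\le\Delta M^J\le1. \tag{3}$$

**Step 2: Regular edges.** The *cubes of level $j$* are the half-open cubes of the lattice $M^{-j}\mathbb Z^n$, and $Q_j(x)$ is the one containing $x$. Each has $M^n$ *children* of level $j+1$. Let $\mu_b$ and $\varphi_b$ be the restrictions of $\mu$ to the points $x$ for which $(x,b)$ is an edge and deep, respectively. An edge $(x,b)$ is *regular* if
$$\varphi_b(Q_j(x))<\frac q2\,\mu_b(Q_j(x))\ \text{ for }j=0,\dots,J,\qquad\text{and}\qquad\mu_b(Q_J(x))\ge\frac{e}{4(3M^J)^n}. \tag{4}$$

For fixed $b$, the maximal cubes violating the first condition are disjoint, so their total $\mu_b$-mass is at most $(2/q)\varphi_b(\mathbb R^n)$. Hence, this condition fails for edges of mass at most $e/4$. The same holds for the second condition, because a ball meets at most $(3M^J)^n$ cubes of level $J$. The regular edges thus have mass at least $e/2$.

**Step 3: Grouping the points of a ball.** Let $Q$ be a cube with $\mu_b(Q)>0$. A child $Q'$ is *heavy* for $b$ if $\mu_b(Q')\ge M^{-2n}\mu_b(Q)$. The *order* of $Q$ for $b$ is the smallest $k\in\{0,\dots,n\}$ such that $Q$ has at most $AM^k$ heavy children. For a cube of order $k$, applying the Cauchy–Schwarz inequality to the heavy children gives
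$$\sum_{Q'\text{ child of }Q}\sqrt{\mu_b(Q')}\le\big(\sqrt{AM^k}+1\big)\sqrt{\mu_b(Q)}\le M^{(k+\eta)/2}\sqrt{\mu_b(Q)}. \tag{5}$$

For an edge $(x,b)$, let $k_j$ be the largest order among $Q_0(x),\dots,Q_j(x)$. Its *stopping level* is the smallest $j\in\{0,\dots,J-1\}$ with
$$(j+1)\,k_j>\gamma J, \tag{6}$$
and it is $J$ if there is no such $j$. Its *stopping cube* is $Q_j(x)$ for this level $j$.

Fix $b$ and put $m_b:=\mu_b(\mathbb R^n)$. All proper ancestors of a stopping cube of level $j\ge1$ have order at most $\gamma J/j$. We apply (5) $j$ times, starting from at most $3^n$ cubes of level $0$, and sum over $j=0,\dots,J$. This yields
$$\sum_{Q\text{ stopping cube}}\sqrt{\mu_b(Q)}\le Z\sqrt{m_b},\qquad Z:=3^n(J+1)M^{(\gamma+\eta)J/2}.$$
Call a stopping cube *large* if $\mu_b(Q)\ge m_b/(8Z)^2$. There are at most $8Z^2$ large ones, and the others have total $\mu_b$-mass at most $m_b/8$. So the set $E$ of regular edges with a large stopping cube has mass at least $3e/8$.

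**Step 4: Grouping the balls at a point.** Fix $x$ and $j\le J$, and let $\beta_j:=\Delta M^j/\sqrt n\le1$. We claim the following.

*The regular edges $(x,b)$ with stopping level $j$ can be divided into $O(\Lambda^2M^{\gamma J})$ groups such that the directions $\nu(x,b)$ within a group differ by at most $\beta_j$.*

For $j=J$, (3) shows that $O(1)$ groups suffice. So let $j<J$. Then $J\ge1$ and $C_1\Delta M^J\le1$.

Consider one such edge. By (6), $k:=k_j\ge1$. Choose $i\le j$ such that $Q:=Q_i(x)$ has order $k$, and let $\ell:=M^{-i}$. Divide $Q$ into *cells* of side length $\zeta\ell$. In each of the more than $AM^{k-1}$ heavy children, select a cell of $\mu_b$-mass at least $q\mu_b(Q)$. The *label* of the edge consists of $i$, $k$, the set of selected cells, and $\lfloor\log_2\mu_b(Q)\rfloor$. By (2)–(4), $\mu_b(Q)\ge\delta^{O(1)}$, so there are $O(\Lambda^2)$ labels.

We fix a label. Lemma 4.3, applied to the centers of the selected cells after scaling $Q$ to the unit cube, provides centers $x+\ell\xi_0,\dots,x+\ell\xi_k$ and a subspace $V$.

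For $b=(y,s)$, define
$$\pi(x',b):=s^2-|x'-y|^2,\qquad\lambda_b:=\big(2(y-x),-\ell\big)\in\mathbb R^{n+1}.$$
Then
$$\pi(x+\ell\xi,b)-\pi(x,b)=\ell\,\langle\lambda_b,\hat\xi\rangle. \tag{7}$$
Since $\pi(x',b)=\sigma(x',b)(s+|x'-y|)$, we have $\pi\ge0$ on edges and $\pi\le2K\Delta$ on all pairs that are not deep. Put $\omega:=2K\Delta/\ell$, and note that $\omega\le\kappa/64$ and $\omega=O(\beta_j)$. Moreover, $K\Delta\le1/4$, so $1/4\le D(x,b)\le1$ and $1/2\le|\lambda_b|\le3$ for every edge $(x,b)$.

Let $b,b'$ carry the fixed label, let $a,a'\in[0,4]$, and put $u:=a'\lambda_{b'}-a\lambda_b$. By the label and (4), the $\mu_b$-mass of the cell centered at $x+\ell\xi_l$ is at least
$$q\,\mu_b(Q)>\tfrac q2\,\mu_{b'}(Q)>\varphi_{b'}(Q).$$
Hence, this cell contains a point $x'=x+\ell\xi'$ such that $(x',b)$ is an edge and $(x',b')$ is not deep. By (7), $\langle\lambda_b,\hat\xi'\rangle\ge-\omega$ and $\langle\lambda_{b'},\hat\xi'\rangle\le\omega$, so $\langle u,\hat\xi'\rangle\le8\omega$. Further,
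$$|\hat\xi'-\hat\xi_l|\le(1+2\sqrt n)\sqrt n\,\zeta\le\kappa/4.$$
Thus, $\langle u,\hat\xi_l\rangle\le8\omega+\kappa|u|/4$. Exchanging the roles of $b$ and $b'$ gives the same bound for $-u$. Lemma 4.3 now implies
$$|P_Vu|\le8\omega/\kappa+|u|/4. \tag{8}$$

First, we use (8) with $a=1$ and $a'=0$. This gives $|P_V\lambda_b|\le1/8+|\lambda_b|/4\le|\lambda_b|/2$. In particular, $V\ne\mathbb R^{n+1}$, that is, $k\le d$, and
$$a_b:=1/|P_{V^\perp}\lambda_b|\in[1/3,4].$$

Second, we use (8) with $a=a_b$ and $a'=a_{b'}$. This gives $|u|\le\frac43(|P_{V^\perp}u|+8\omega/\kappa)$. The first $n$ coordinates of $a_b\lambda_b$ form a positive multiple of $\nu(x,b)$ of length at least $1/6$, and likewise for $b'$. Therefore,
$$|\nu(x,b')-\nu(x,b)|\le12|u|=O\big(|P_{V^\perp}u|+\beta_j\big).$$

The vectors $a_bP_{V^\perp}\lambda_b$ lie on the unit sphere of $V^\perp$, which has dimension $d-k$. Divide this sphere into $O(\beta_j^{-(d-k)})$ sets of diameter at most $\beta_j$. Within each set, the directions differ by $O(\beta_j)$, and a further division into $O(1)$ groups reduces this to $\beta_j$.

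It remains to count. By (3), $1/\beta_j=O(M^{J-j})$. By (6),
$$(J-j)(d-k)\le J\Big(1-\frac\gamma k\Big)(d-k)+d\le\gamma J+d,$$
where the last inequality follows from $k(d-k)\le\gamma d$. Each label thus gives $O(M^{\gamma J})$ groups, which proves the claim.

**Step 5: Choosing the ball.** By Steps 3 and 4, there is a number $P=O(\Lambda^3M^{(\gamma+\eta)J})$ with two properties. For each $b$, the edges in $E$ fall into at most $P$ *point groups* according to their stopping cube. For each $x$, they fall into at most $P$ *ball groups* according to their stopping level and their group from Step 4. For $(x,b)\in E$, let
$$\begin{aligned}X(x,b)&:=\{x'\mid(x',b)\text{ is in the point group of }(x,b),\ D(x',b)\le D(x,b)\},\\ B(x,b)&:=\{b'\mid(x,b')\text{ is in the ball group of }(x,b),\ D(x,b')\ge D(x,b)\}.\end{aligned}$$

Within one point group, consider the points $x$ with $\mu(X(x,b))<e/(8P)$. All of them belong to $X(x_0,b)$, where $x_0$ maximizes $D(\cdot,b)$ among them. So their $\mu$-mass is below $e/(8P)$. Summing over groups and balls, such edges have mass at most $e/8$. In the same way, the edges with $w(B(x,b))<e/(8P)$ have mass at most $e/8$.

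As $E$ has mass at least $3e/8$, some $(x,b)\in E$ is of neither kind. Let $j$ be its stopping level. We apply Lemma 4.2 with $\alpha=\sqrt n\,M^{-j}$, for which $\Delta/\alpha=\beta_j$. The resulting ball contains $X(x,b)$ and lies in all members of $B(x,b)$, so its score is at least $e/(8P)$. With (2) and $M^J\le2/\delta$, we obtain $T(\delta)=O(\Lambda^4\delta^{-\gamma-2\eta})$. $\square$

### 4.3. A Lower Bound for All Methods

Let $n\ge3$ and $\|\cdot\|=\|\cdot\|_p$ with $1<p<\infty$. For $1\le k\le d-1$, split $\mathbb R^n=\mathbb R^{k+1}\times\mathbb R^{d-k}$ and define
$$\Sigma:=\big\{(\xi,0)\mid\|\xi\|=1,\ \xi_i\ge\tfrac1{2n}\text{ for all }i\big\},\qquad Y:=\{0\}\times\big[\tfrac1{2n},\tfrac1n\big]^{d-k}.$$
The set $\Sigma$ is a $k$-dimensional piece of a sphere, and $Y$ has diameter at most $1/2$. Every $y\in Y$ has the same distance
$$R(y):=(1+\|y\|^p)^{1/p}\in[1,2]$$
from all points of $\Sigma$. Consequently, the ball $(y,R(y))$ contains $\Omega_k:=\operatorname{conv}(\Sigma\cup Y)$, a set of diameter at most $2$.

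The following lemma is a converse to Lemma 4.2 for this configuration.

**Lemma 4.5.** *There is $C>0$ with the following property. Let $\tau\in(0,1]$, $x,x'\in\Sigma$, $y,y'\in Y$, and $z\in\mathbb R^n$ satisfy*
$$\|\bar x-z\|+\|z-\bar y\|\le R(\bar y)+\tau\qquad\text{for all }\bar x\in\{x,x'\},\ \bar y\in\{y,y'\}.$$
*If $\|y-y'\|\ge C\sqrt\tau$, then $\|x-x'\|\,\|y-y'\|\le C\tau$.*

*Proof.* The unit vectors $\nu(x,y):=(y-x)/R(y)$ range over a compact set on which no coordinate vanishes. Let $g$ be the gradient of the norm at such a vector $\nu$. There is $c_0>0$, independent of $\nu$, such that
$$1-\langle g,v\rangle\ge c_0\|v-\nu\|^2\qquad\text{for all unit vectors }v.$$
For $v$ near $\nu$, this holds because the Hessian of $\|\cdot\|^p$ is positive definite there. For the other $v$, it follows from strict convexity and compactness.

Let $t:=\|z-x\|$ and $\nu=\nu(x,y)$. We have $\|z-y\|\ge\langle g,y-z\rangle=R(y)-\langle g,z-x\rangle$, so the assumption gives $t-\langle g,z-x\rangle\le\tau$. Hence,
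$$\|z-x-t\,\nu(x,y)\|\le\sqrt{\tau t/c_0}. \tag{9}$$
The same holds for $(x,y')$, and for $(x',y)$ with $t':=\|z-x'\|$ in place of $t$. Both $t$ and $t'$ lie between $R(y)-\|z-y\|$ and $R(y)-\|z-y\|+\tau$, so $|t-t'|\le\tau$.

The point $y$ is recovered from $\nu(x,y)$ by dividing its second block of coordinates by the norm of the first block, which is at least $1/2$. Thus, $\|y-y'\|=O(\|\nu(x,y)-\nu(x,y')\|)$. Comparing (9) for $(x,y)$ and $(x,y')$ yields
$$t\,\|y-y'\|^2=O(\tau). \tag{10}$$
For sufficiently large $C$, this forces $t\le1/2$. Since
$$x+t\nu(x,y)-x'-t\nu(x',y)=\big(1-t/R(y)\big)(x-x'),$$
comparing (9) for $(x,y)$ and $(x',y)$ yields $\|x-x'\|=O(\sqrt{\tau t}+\tau)$. Multiplying by $\|y-y'\|$ and using (10) proves the claim. $\square$

**Theorem 4.6.** *Let $n\ge3$ and $1<p<\infty$. There are a compact convex set $\Omega$ of diameter at most $1$ and a constant $c>0$ such that the following holds for $f=0$, $L=1$, and all small $\varepsilon$. Suppose that a randomized method answers correctly with probability at least $2/3$ for every $r:\Omega\to\mathbb R$ that is $1$-Lipschitz in the $p$-norm. Then, on some instance with $N^*=1$, it makes at least $c\,\varepsilon^{-\gamma}$ evaluations in expectation.*

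*Proof.* Let $k:=\lfloor d/2\rfloor$ and $\Omega:=\frac12\Omega_k$. By scaling, we may work on $\Omega_k$ with accuracy $2\varepsilon$. With $C$ from Lemma 4.5, put
$$\tau:=4\varepsilon,\qquad\alpha:=2\tau^{(d-k)/d},\qquad\beta:=C\tau^{k/d}.$$
Then $\beta\ge C\sqrt\tau$ and $\alpha\beta>C\tau$. Both $\alpha^{-k}$ and $\beta^{-(d-k)}$ are of order $\varepsilon^{-\gamma}$. So there are an $\alpha$-separated set $\mathcal X\subset\Sigma$ and a $\beta$-separated set $\mathcal Y\subset Y$ of a common size $H\ge2$ of order $\varepsilon^{-\gamma}$.

For $y\in\mathcal Y$, let $\chi_y(z):=R(y)+\tau-\|z-y\|$. Let $r_0(z)$ be the second largest of these $H$ numbers, counted with multiplicity. Define
$$r_y:=\max(r_0,\chi_y)\quad(y\in\mathcal Y),\qquad r^x:=\min(r_0,\|\cdot-x\|)\quad(x\in\mathcal X).$$
All these functions are $1$-Lipschitz. We have $r_y\ge\tau$ on $\Omega_k$, so "infeasible" is the only correct answer for $r_y$. The cut at $y$ removes $\Omega_k$ with margin $\tau$, so $N^*=1$. For $r^x$, the point $x$ is feasible and the answer "infeasible" is wrong.

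At any point $z$, at most one $r_y$ differs from $r_0$, since this requires $\chi_y(z)$ to be the unique largest value. At most one $r^x$ differs from $r_0$ as well. Otherwise, two points of $\mathcal X$ have distance less than $r_0(z)$ from $z$. Together with two points $y\in\mathcal Y$ satisfying $\chi_y(z)\ge r_0(z)$, they contradict Lemma 4.5.

Let $t:=\lfloor H/12\rfloor$, and let $\pi_0$ be the probability that the method, run on $r_0$, answers "infeasible" within $t$ evaluations. For fixed random choices, the first $t$ evaluations on $r_0$ agree with those on all but $t$ of the $r^x$ and all but $t$ of the $r_y$. Averaging over $x$ gives $\pi_0\le1/3+t/H$. Averaging over $y$ gives an $r_y$ on which "infeasible" is returned within $t$ evaluations with probability at most $\pi_0+t/H\le1/2$. On this instance, more than $t$ evaluations occur with probability at least $1/6$. The expectation is thus at least $H/72$. $\square$

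## 5. Examples

We close with two examples. The first one determines the loss of cutting only at the relaxed solutions. The second one explains the margin in (1).

**Example 5.1 (Competitive ratio of NIC).** For an arbitrary norm, let
$$\Omega=\{x\mid\|x\|\le1/2\},\qquad f(x)=-\|x\|,\qquad r(x)=1/2+2\varepsilon-\|x\|,\qquad L=1.$$
This is a constrained version of the cone example in [4]. The cut at the origin shows $N^*=1$. NIC stays on the boundary of $\Omega$ until all of it is removed, and its cuts there have radius $2\varepsilon$. It therefore needs at least $c\,\varepsilon^{-(n-1)}$ iterations.

No instance is worse. If $\rho>3$ somewhere, then $\rho>2$ everywhere and the first cut removes $\Omega$. Otherwise, fix $y\in Y^*$ and $t=2^i\varepsilon/2\le3$ with an integer $i\ge0$. The iterates $x$ with $t\le\rho(y)-\|x-y\|<2t$ satisfy $\rho(x)\ge t$, so they are $t$-separated. The open balls of radius $t/2$ around them are disjoint and lie in a shell around $y$ of volume $O(t)$. Hence, there are $O(t^{-(n-1)})$ such iterates. Summing over $i$ and $y$ bounds the number of iterates in $S_\varepsilon$ by $O(N^*\varepsilon^{-(n-1)})$.

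**Example 5.2 (Necessity of a margin).** We modify the proof of Theorem 4.6. Take $k=n-2$ and an $8\varepsilon$-separated set $\mathcal X\subset\Sigma$ whose size $H$ is of order $\varepsilon^{-(n-2)}$. Take any $H$ distinct points in $Y$, with minimal distance $\beta$. Choose $\tau>0$ so small that $\beta\ge C\sqrt\tau$ and $8\varepsilon\beta>C\tau$, and replace $r_0$ by $\max(r_0,4\varepsilon)$.

An evaluation still distinguishes $r_0$ from at most one $r_y$ and at most one $r^x$, and still $r_y\ge4\varepsilon$. So every method needs at least $c\,\varepsilon^{-(n-2)}$ evaluations on some $r_y$. Yet the single cut at $y$ removes the whole domain, although only with a tiny margin. Since $n-2>\gamma_n$ for $n\ge3$, the evaluation bound of Theorem 4.4 fails for a benchmark without margin.

## 6. Conclusion

We have compared methods for (P) with the best possible placement of norm-induced cuts. Auxiliary cuts bring the number of subproblems within a logarithmic factor of this benchmark for every norm. For the number of evaluations, the norm is decisive. The optimal exponent of the competitive ratio is $0$ for polyhedral norms and $\lfloor(n-1)^2/4\rfloor/(n-1)$ for the Euclidean norm, whereas NIC has the exponent $n-1$.

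Some questions remain open. For $p\notin\{1,2,\infty\}$, we have proved the lower bound but no matching upper bound. In the Euclidean case, we do not know whether the factor $\varepsilon^{-\eta}$ can be replaced by a polylogarithm. Finally, NICA keeps weights on a fine grid, so it is an information-theoretic method. An implementation whose running time also scales with $N^*$ would be needed for practical use.
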